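# Quantum discriminative canonical correlation analysis with unsorted labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discriminative Canonical Correlation Analysis (DCCA) extracts features from two views of $n$ labelled samples by correlating samples of the same class. Its known quantum algorithm reads a memory that has already been sorted by class. We determine how many queries this ordering saves. For $c$ classes of equal size, we show that any $T$ coherent, reversible preparations of the uniform superposition of same-class pairs can be simulated with $O(T+c^{1/3}T^{2/3})$ queries to unsorted data, and that this is optimal. We then consider computing all DCCA projection pairs to error $\epsilon$, for samples of total dimension $s$ and bounded leverage. With $N=(s/\epsilon)\min\{\sqrt s,1/\epsilon\}$, the query complexity is $\min\{n,N\}$ for sorted data and $\min\{n,N+c^{1/3}N^{2/3}\}$ for unsorted data. Both bounds are tight up to a factor $\log s$, and up to a constant when $\epsilon\le s^{-1/2}$. The DCCA lower bounds assume views of equal dimension, $s\le c\le n/2$, $\epsilon\le1/40$, and that $s,c,n$ are powers of two. A query returns one labelled sample. We do not bound gate complexity.

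## I. INTRODUCTION

Quantum algorithms for data analysis often assume that the input has been arranged in a convenient form. If arranging it requires reading all of it, a sublinear query bound may owe more to the arrangement than to the algorithm. It is therefore useful to know how much each such assumption saves.

DCCA [1] is a supervised method for data with two views. It seeks projections of the views that are strongly correlated within each class. Li et al. [2] gave a quantum algorithm for it, and Liu et al. [3] improved the dependence on the error. The algorithm of Ref. [2] stores the samples class by class, together with a padded copy and the list of class sizes, so the classmates of a sample can be addressed directly. Raw data need not have this form. Each record may simply carry a label, with the records in arbitrary order. We ask how many quantum queries DCCA needs in that case.

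Without the ordering, a same-class pair is a collision of labels. Among $c$ equal classes, Grover search finds a classmate with $O(\sqrt c)$ queries, and a table of earlier samples reduces the cost of one collision to $O(c^{1/3})$ [4,5]. Reusing the table produces $T$ collisions at cost about $c^{1/3}T^{2/3}$, which is optimal for random functions [6,7]. These collisions are classical outputs. Amplitude estimation and similar routines need a fixed unitary that prepares a superposition of collisions and can also be run backwards.

Particular collision statistics have been treated by dedicated algorithms. Montanaro [8] estimated frequency moments, Le Gall and Ng [9] counted collisions with a quantum walk, and Xiong [10] recently estimated power sums by reflecting about a batch of samples. We claim nothing new for these scalar problems. To our knowledge, neither a general simulation of coherent pair access nor a bound for DCCA on unsorted data has been given.

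In this paper we show that one table, held in superposition, can serve all the calls of an arbitrary algorithm to such a unitary. For equal classes, $T$ calls cost $O(T+c^{1/3}T^{2/3})$ queries, instead of about $T\sqrt c$ with a separate search for each call. We use the same construction in a DCCA algorithm for samples of bounded leverage, with no assumption on condition numbers or spectral gaps. We also prove matching lower bounds for equal classes and equal dimensions, in the parameter range given in the abstract. In that range, and up to a logarithmic factor, sorting saves a factor $(c/N)^{1/3}$ when $c>N$ and nothing when $c\le N$.

Our upper bounds use the state-conversion theorem of Lee et al. [11]. The table plays the role of the set of loaded variables in Belovs's learning graphs [12]. Reading a vector of means from phases follows Cornelissen et al. [13], and using independent entrywise errors to control an operator norm follows van Apeldoorn et al. [14].

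Sec. II reviews DCCA and defines the task. Sec. III gives the algorithm, its complexity and the lower bounds, and Sec. IV concludes. The two main subroutines are proved in the appendices.

## II. REVIEW OF THE CLASSICAL DCCA

The data are $n$ samples $(a_i,b_i)\in\mathbb R^p\times\mathbb R^q$ with labels $\ell_i\in[c]$, and $s=p+q$. Write $i\sim j$ when $\ell_i=\ell_j$, including the case $i=j$. Let $n'$ be the largest class size and $F\le nn'$ the number of ordered pairs with $i\sim j$.

***Step 1.** Mean-centering.* Let $\bar a,\bar b$ be the sample means. The matrices $X,Y$ have columns $x_i=a_i-\bar a$ and $y_i=b_i-\bar b$.

***Step 2.** The generalized eigenvalue problem.* Let $C_{ij}=1$ if $i\sim j$ and $C_{ij}=0$ otherwise. DCCA maximizes $w_x^TXCY^Tw_y$ subject to $w_x^TXX^Tw_x=w_y^TYY^Tw_y=1$. Put

$$
\Sigma_x=\frac{XX^T}{n},\qquad \Sigma_y=\frac{YY^T}{n},\qquad \Gamma=\frac{XCY^T}{nn'}.
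$$

The projection pairs are obtained from the singular vectors of $\Sigma_x^{-1/2}\Gamma\Sigma_y^{-1/2}$, and the DCCA eigenvalues are $n'$ times its singular values. This matrix has norm at most 1, since $\|C\|=n'$.

For $0<\epsilon\le1/2$, an *$\epsilon$-solution* consists of square matrices $W_x,W_y$ and a nonnegative diagonal $p\times q$ matrix $\Lambda$ such that, in operator norm,

$$
\|W_x^T\Sigma_xW_x-I\|\le\epsilon,\quad \|W_y^T\Sigma_yW_y-I\|\le\epsilon,\quad \|W_x^T\Gamma W_y-\Lambda\|\le\epsilon. \tag{1}
$$

With zero error, the columns of $W_x,W_y$ are the projection vectors multiplied by $\sqrt n$. In general, Weyl's inequality shows that $n'\Lambda$ gives every eigenvalue within $O(\epsilon n')$. The output is classical, whereas Ref. [2] outputs quantum states for the leading pairs.

We assume throughout that $\Sigma_x,\Sigma_y$ are invertible and that the samples have *bounded leverage*: for a fixed constant $\mu\ge1$ and all $i$,

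$$
x_i^T\Sigma_x^{-1}x_i\le\mu s,\qquad y_i^T\Sigma_y^{-1}y_i\le\mu s. \tag{2}
$$

The left sides average to $p$ and $q$, so Eq. (2) only excludes outliers. It holds, for example, if the entries are bounded and the covariance eigenvalues are bounded away from zero.

## III. QUANTUM ALGORITHM FOR DCCA WITH UNSORTED LABELS

The input is the string $z$ of records $z_i=(\ell_i,a_i,b_i)$, taken from an arbitrary finite alphabet. A query applies

$$
O_z:\ |i\rangle|0\rangle\mapsto|i\rangle|z_i\rangle
$$

or its inverse. It corresponds to $O(s)$ queries to single entries. The algorithm knows $n'$, which it uses only as an upper bound on the class sizes. In the *sorted* model it also knows the class of every position. In the *unsorted* model it learns labels only through $O_z$.

For a parameter $G>0$, define

$$
|\Phi_z\rangle=\sum_{i\sim j}|i,j\rangle,\qquad |\chi_z\rangle=\sqrt G\,|\bot\rangle-|\Phi_z\rangle,\qquad R_z=I-\frac{2|\chi_z\rangle\langle\chi_z|}{G+F},
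$$

where $|\bot\rangle$ is orthogonal to all $|i,j\rangle$. We call $R_z$ the *pair oracle*. It is its own inverse, and

$$
R_z|\bot\rangle=\frac{F-G}{F+G}|\bot\rangle+\frac{2\sqrt G}{F+G}|\Phi_z\rangle. \tag{3}
$$

For $G=F$ it exchanges $|\bot\rangle$ with the uniform superposition of same-class pairs. In the sorted model it needs no queries.

### A. Algorithm

The algorithm has two subroutines. The first removes the pair oracle from any quantum algorithm.

**Theorem 1** (simulation of the pair oracle). Suppose that all classes have size at most $n'$. Consider a quantum algorithm that makes $T\ge1$ possibly controlled calls to $R_z$ and $T'$ queries to $O_z$. For every constant $\eta>0$, its final state can be prepared within trace distance $\eta$ using

$$
O\!\left(T'+T+T\sqrt{nn'/G}+(n^2/G)^{1/3}T^{2/3}\right)
$$

queries to $O_z$ alone. For $c$ equal classes and $G=F$, this is $O(T'+T+c^{1/3}T^{2/3})$.

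*Proof.* See Appendix B. ∎

The simulation keeps a *reservoir*, a superposition in which each record is present with probability $\rho$. The reservoir is paid for once, at cost $\rho n$. For equal classes, each call then costs $O(1+\sqrt{c/(\rho n)})$ on average.

The second subroutine estimates a vector-valued sum over same-class pairs, with Gaussian error.

**Lemma 1** (Gaussian estimation). Let $h$ be a known map from pairs of records to $\mathbb R^m$, and let $g(z)=\sum_{i\sim j}h(z_i,z_j)$. Suppose that every promised input has classes of size at most $n'$ and satisfies $\sum_{i\sim j}\|h(z_i,z_j)\|_2^2\le V^2$. For $\sigma>0$, put $T=\sqrt{nn'}\,V/\sigma$. For every constant $\eta>0$, one can sample within total variation distance $\eta$ of $\mathcal N(g(z),\sigma^2I_m)$ using

$$
O\!\left(1+T+(n/n')^{1/3}T^{2/3}\right)
$$

queries. If both sums instead run over a known set $\mathcal R$ of index pairs, $O(1+\sqrt{|\mathcal R|}\,V/\sigma)$ queries suffice.

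*Proof.* See Appendix C. ∎

We also use the following case of the matrix Bernstein inequality [15].

**(B)** Let $\Xi$ be a random matrix with dimensions at most $s+1$, such that $\|\Xi\|$, $\|\mathbb E\,\Xi\Xi^T\|$ and $\|\mathbb E\,\Xi^T\Xi\|$ are $O(s)$. For $\epsilon\le1$, the average of $O(s\log s/\epsilon^2)$ independent copies is within $\epsilon$ of $\mathbb E\,\Xi$ with probability at least $0.99$.

***Step 1.** Center and whiten roughly.*

(1.1) Average $\frac12(a_i-a_j)(a_i-a_j)^T$ over $O(s\log s)$ independent uniform index pairs, and call the result $\Sigma_0$. Its expectation is $\Sigma_x$. After conjugation by $\Sigma_x^{-1/2}$, each term is positive semidefinite with mean $I$ and norm at most $2\mu s$. By (B), $\frac12\Sigma_x\preceq\Sigma_0\preceq\frac32\Sigma_x$ with probability $0.99$.

(1.2) Let $a_0$ be the average of $100p$ uniformly chosen samples $a_i$. Then $\mathbb E\|\Sigma_x^{-1/2}(a_0-\bar a)\|_2^2=1/100$, so this norm is at most 1 with probability $0.99$.

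(1.3) Replace $a_i$ by $\Sigma_0^{-1/2}(a_i-a_0)$, and treat the second view in the same way. Keeping the same notation, we now have

$$
\tfrac12I\preceq\Sigma_x,\Sigma_y\preceq2I,\qquad \|\bar a\|_2,\|\bar b\|_2=O(1),\qquad \|a_i\|_2^2,\|b_i\|_2^2=O(s). \tag{4}
$$

We take Eq. (4) as a promise in the remaining steps.

***Step 2.** Estimate three moment matrices.*

Append a coordinate equal to 1 to $a_i$ and $b_i$, obtaining $\tilde a_i$ and $\tilde b_i$. Set $G=nn'$ and

$$
S_x=\frac1n\sum_i\tilde a_i\tilde a_i^T,\qquad S_y=\frac1n\sum_i\tilde b_i\tilde b_i^T,\qquad S=\frac1G\sum_{i\sim j}\tilde a_i\tilde b_j^T.
$$

All three have norm $O(1)$, by Eq. (4) and $\|C\|\le n'$. We estimate them within $\epsilon'$ in operator norm, where $\epsilon'$ is a sufficiently small constant multiple of $\epsilon$.

(2.1) Suppose that $\epsilon\le s^{-1/2}$. Apply Lemma 1 with $h=\tilde a_i\tilde b_j^T/G$, so that $V^2=O(s^2/G)$. Let $\sigma$ be a small constant multiple of $\epsilon'/\sqrt s$. The error matrix has independent Gaussian entries, so its norm is $O(\sigma\sqrt s)$ with probability $0.99$. The parameter of the lemma is $T=O(s^{3/2}/\epsilon)$. For $S_x$ and $S_y$, use the known set $\mathcal R=\{(i,i):i\in[n]\}$, with $V^2=O(s^2/n)$ and the same $\sigma$.

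(2.2) Suppose that $\epsilon>s^{-1/2}$. Estimate $S_x,S_y$ by uniform sampling and (B). For $S$, prepare the state (3) and measure it. On outcome $(i,j)$, query both records and set $\Xi=\tilde a_i\tilde b_j^T$. On outcome $\bot$, set $\Xi=0$.

Let $\nu=F/G\in[0,1]$. Each same-class pair occurs with probability $4/(G(1+\nu)^2)$, and each sample has at most $n'$ classmates. Therefore

$$
\mathbb E\,\Xi=\frac{4S}{(1+\nu)^2},\quad \|\Xi\|=O(s),\quad \mathbb E\,\Xi\Xi^T\preceq O(s)S_x,\quad \mathbb E\,\Xi^T\Xi\preceq O(s)S_y.
$$

By (B), $T=O(s\log s/\epsilon^2)$ repetitions estimate $\mathbb E\,\Xi$. We defer the measurements and simulate all repetitions together by Theorem 1. Finally, we estimate $\nu$ by Lemma 1 with $h=1/G$, $V^2=1/G$ and $\sigma$ a small multiple of $\epsilon'$. Multiplying the first estimate by the estimate of $(1+\nu)^2/4$ gives $S$.

***Step 3.** Postprocessing.*

The means $\bar a,\bar b$ appear in the last columns of $S_x,S_y$. With $L_x=(I_p,-\bar a)$ and $L_y=(I_q,-\bar b)$,

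$$
\Sigma_x=L_xS_xL_x^T,\qquad \Sigma_y=L_yS_yL_y^T,\qquad \Gamma=L_xSL_y^T.
$$

Every factor has norm $O(1)$. Substituting the estimates therefore gives $\hat\Sigma_x,\hat\Sigma_y,\hat\Gamma$ with errors at most $\epsilon/4$, and we symmetrize the first two. Compute the singular value decomposition

$$
\hat\Sigma_x^{-1/2}\hat\Gamma\hat\Sigma_y^{-1/2}=U_x\Lambda U_y^T,
$$

and set $W_x=\hat\Sigma_x^{-1/2}U_x$ and $W_y=\hat\Sigma_y^{-1/2}U_y$. These satisfy Eq. (1) with zero error for the estimated matrices. Since $\|W_x\|,\|W_y\|\le2$, they satisfy it with error $\epsilon$ for the true matrices. Multiplying them on the left by the whitening matrices of Step 1 gives an $\epsilon$-solution for the original data.

### B. Complexity analysis

Define

$$
N=\frac s\epsilon\min\Big\{\sqrt s,\frac1\epsilon\Big\}.
$$

**Theorem 2.** Under assumption (2), an $\epsilon$-solution can be computed with probability at least $2/3$. If $\epsilon\le s^{-1/2}$, the number of queries is $O(\min\{n,N\})$ in the sorted model and

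$$
O\!\left(\min\{n,\ N+(n/n')^{1/3}N^{2/3}\}\right)
$$

in the unsorted model. For larger $\epsilon$, the same bounds hold with an extra factor $\log s$. The classes may have unequal sizes, and $n/n'\le c$ always.

*Proof.* Take $\eta=1/100$ in every use of Theorem 1 and Lemma 1. There are at most twelve sources of failure, each of probability at most $1/100$. Table I lists the costs.

In the sorted model $R_z$ is free, and Lemma 1 applies with the known set of $F\le G$ same-class pairs. The cost of Step 1 is absorbed in both ranges of $\epsilon$, since $s\log s=O(N)$ in the first and $s\le N$ in the second. If a bound exceeds $n$, we read all records instead. ∎

TABLE I. Query cost of each step, up to constants. Here $N'=N\log s$.

| Step | Sorted | Unsorted |
|---|---|---|
| 1 | $s\log s$ | $s\log s$ |
| 2, for $\epsilon\le s^{-1/2}$ | $N$ | $N+(n/n')^{1/3}N^{2/3}$ |
| 2, for $\epsilon>s^{-1/2}$ | $N'$ | $N'+(n/n')^{1/3}N'^{2/3}$ |
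| 3 | none | none |

### C. Lower bounds

**Theorem 3.** Let $p=q$, $c$ and $n$ be powers of two with $2p\le c\le n/2$, and let $\epsilon\le1/40$. Suppose that every class has $n/c$ samples and that Eq. (2) holds. Computing an $\epsilon$-solution with probability $2/3$ requires $\Omega(\min\{n,N\})$ queries in the sorted model and

$$
\Omega\!\left(\min\{n,\ N+c^{1/3}N^{2/3}\}\right)
$$

queries in the unsorted model.

We will encode many independent signs in $\Gamma$ and hide each sign in the labels. Let $Q$ denote bounded-error quantum query complexity.

An input to $\mathrm{MATCH}_t$ consists of four injective lists $f_1,\dots,f_4:[t]\to[2t]$. The images of $f_1,f_2$ partition $[2t]$, and so do those of $f_3,f_4$. It is promised that $f_1$ has the same image as either $f_3$ or $f_4$. The value is $+1$ in the first case and $-1$ in the second. This is a balanced form of the set equality problem, and we adapt Zhandry's argument [16].

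**Lemma 2.** $Q(\mathrm{MATCH}_t)=\Omega(t^{1/3})$.

*Proof.* We use two facts about algorithms making $T\ge1$ queries.

- They distinguish a random permutation of $[t]$ from a random function $[t]\to[t]$ with advantage $O(T^3/t)$ [16].
- They distinguish a random function from a composition of two independent random functions, with intermediate set $[t]$, with advantage $O(T^3/t)$ [17].

Let $\pi_1,\pi_2:[t]\to[2t]$ be the two halves of a random permutation of $[2t]$. Let $\tau_1,\dots,\tau_4$ be independent random permutations of $[t]$. The input $(\pi_1\tau_1,\pi_2\tau_2,\pi_1\tau_3,\pi_2\tau_4)$ has value $+1$.

Replace the five permutations by random functions, one at a time. Lists 1 and 3 together now form a composition as in the second fact. Lists 2 and 4 form an independent one. Replace both by random functions. The result is four independent random lists, and the acceptance probability has changed by $O(T^3/t)$.

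Exchanging lists 3 and 4 gives the same conclusion for inputs of value $-1$. A correct algorithm therefore has $T^3=\Omega(t)$. ∎

Choose powers of two $k\le p$ and $M$ such that

$$
\epsilon^2kM^2\le1/1600. \tag{5}
$$

Call $(u,v)\in[p]^2$ a *cell* if $(v-u)\bmod p<k$. Every row and every column contains $k$ cells. Assign $M$ signs to each cell, giving $B=pkM$ signs in total.

**Lemma 3.** Let each sign be the value of a nonconstant, possibly partial, function $\varphi$ on its own independent input. Suppose that these inputs define a data set whose oracle can be simulated with $O(1)$ queries to them. Suppose also that $\Sigma_x=\Sigma_y=I$ and that, in each cell, $\Gamma_{uv}$ is the sum of the signs times a known number $\alpha_0\ge1/(2kM)$. Then computing an $\epsilon$-solution requires $\Omega(B\,Q(\varphi))$ queries.

*Proof.* From an $\epsilon$-solution, form $\hat\Gamma=W_x^{-T}\Lambda W_y^{-1}$. Eq. (1) gives $\|\hat\Gamma-\Gamma\|\le\epsilon/(1-\epsilon)\le2\epsilon$, and hence $\|\hat\Gamma-\Gamma\|_F^2\le4\epsilon^2p$.

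Rounding recovers the sum in a cell whenever its entry has error below $1/(2kM)$. By Eq. (5), the number of other cells is at most $16\epsilon^2pk^2M^2\le pk/100$.

Let $\psi$ be the Boolean function that tells whether the sum in one cell is positive. Majority on $M$ bits needs $\Omega(M)$ queries [18]. Query complexity equals the adversary bound up to constants, and that bound is supermultiplicative under composition with a Boolean-valued inner function [11, Theorem 1.1 and Lemma 5.2]. Thus $Q(\psi)=\Omega(M\,Q(\varphi))$.

With probability $2/3$, we have computed $\psi$ correctly on at least 99% of $\kappa=pk$ independent inputs. If $\kappa<100$, all answers are then correct, and the claim follows. Otherwise, flip a uniformly random set of at most $\kappa/100$ answers. There are at most $2^{0.081\kappa}$ such sets, so all answers become correct with probability at least

$$
\tfrac23\,2^{-0.081\kappa}\ge(3/4)^{\kappa/2}.
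$$

By the strong direct product theorem [19], this success probability requires $\Omega(\kappa\,Q(\psi))$ queries. ∎

*Proof of Theorem 3.* Take first $k$ and then $M$ as large as allowed. Then $k=\Omega(\min\{p,\epsilon^{-2}\})$ and $M\ge1/(80\epsilon\sqrt k)$, so the resulting number of signs is $B_0=\Omega(N)$. By decreasing $M$ and $k$, we can make $B$ any power of two between $p$ and $B_0$.

(1) *Sorted data.* Let $B=\min\{B_0,n/2\}$, and let each sign be a directly queried bit. For a sign $\beta$ in cell $(u,v)$, create $n/B$ samples. Half equal $\sqrt p\,(e_u,\beta e_v)$ and half equal its negative. The means vanish, $\Sigma_x=\Sigma_y=I$, and Eq. (2) holds.

Each of the $2p$ values of $a_i$ occurs $n/(2p)$ times. Divide these occurrences into $c/(2p)$ classes in a fixed way. Since $a_i$ is constant on each class, $\Gamma=\frac1n\sum_ia_ib_i^T$. Lemma 3 applies with $\alpha_0=1/(kM)$ and gives $\Omega(\min\{N,n\})$. This bound also holds in the unsorted model.

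(2) *Unsorted data.* Let $B=\min\{B_0,c/2\}$ and $t=c/(2B)$. Give each sign its own $2t$ labels and its own instance of $\mathrm{MATCH}_t$. For each entry of each list, create $n'/2$ records with that entry as their label. In cell $(u,v)$, the four lists carry the respective features

$$
\sqrt{2p}\,(e_u,0),\quad -\sqrt{2p}\,(e_u,0),\quad \sqrt{2p}\,(0,e_v),\quad -\sqrt{2p}\,(0,e_v).
$$

There are $n$ records and every class has size $n'$. Again the means vanish, $\Sigma_x=\Sigma_y=I$, and Eq. (2) holds.

If an instance has value $\beta$, each of its $2t$ classes contributes $2p(n'/2)^2\beta\,e_ue_v^T$ to $XCY^T$. The instance therefore contributes $tp\beta/c=\beta/(2kM)$ to $\Gamma_{uv}$. Lemmas 2 and 3 give

$$
\Omega(Bt^{1/3})=\Omega\!\left(c^{1/3}\min\{N,c\}^{2/3}\right).
$$

For $N\le c$, the two parts together prove the theorem. For $N>c$, we have $c^{1/3}N^{2/3}<N$, and part (1) suffices. ∎

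In part (2) the features are fixed, so the cost comes entirely from the labels. The sparsity of the features is inessential. Replacing the vectors $\sqrt p\,e_u$ by the columns of a Hadamard matrix is an orthogonal change of basis. It makes all entries bounded and at least half of them at least 1 in absolute value.

**Corollary 1.** Let $B$, $c$ and $n$ be powers of two with $2B\le c\le n/2$. On data with $c$ equal classes, some Boolean function can be computed with $O(B)$ calls to $R_z$, where $G=F$, but needs $\Omega(c^{1/3}B^{2/3})$ queries to $O_z$. Thus the bound of Theorem 1 for equal classes is optimal.

*Proof.* Use the data of part (2) with $p=k=1$ and $M=B$, and take the majority of the signs. The composition argument in Lemma 3 gives the lower bound. If $m$ signs are positive, a uniform same-class pair has its first member in a list $f_1$ and its second in a list $f_3$ with probability $m/(8B)$. Amplitude estimation [20] determines $m$ with $O(B)$ calls. ∎

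## IV. CONCLUSION

We have determined the query cost of giving up class-sorted storage in quantum DCCA. For bounded leverage, equal classes and the parameter range of Theorem 3, the cost of computing all projection pairs changes from $N$ to $N+c^{1/3}N^{2/3}$. Both costs are capped at $n$ and are tight up to a factor $\log s$. In particular, for fixed dimension and $1/c\le\epsilon\le1/40$, the complexity is $\Theta(1/\epsilon)$ with sorting and $\Theta(c^{1/3}\epsilon^{-2/3})$ without it.

Theorem 1 applies to any algorithm that uses the class structure through the pair oracle, so it can also be used for other statistics of same-class pairs. Our results concern queries only. A gate-efficient simulation remains open, as does the optimal cost of producing only the leading projection pairs as quantum states.

## APPENDIX A: THE RESERVOIR

Let $\mathcal Z$ be the finite set of promised inputs. Matrices in the appendices are indexed by $z,z'\in\mathcal Z$. We write $\mathbf 1$ for the all-ones matrix and $\circ$ for the entrywise product. Inner products are conjugate-linear in the first argument.

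Let $\Delta_i=1$ if $z_i\ne z_i'$, and $\Delta_i=0$ otherwise. Define $\gamma(A)$ as the infimum of

$$
\max_z\Big(\sum_i\|u_{z,i}\|^2\Big)^{1/2}\ \max_{z'}\Big(\sum_i\|v_{z',i}\|^2\Big)^{1/2}
$$

over all representations $A_{zz'}=\sum_i\Delta_i\langle u_{z,i},v_{z',i}\rangle$. This is the norm $\gamma_2(\cdot|\Delta)$ of Ref. [11]. It is unchanged by conjugate transposition. It does not increase under entrywise multiplication by a Gram matrix of unit vectors, as one sees by taking tensor products.

We use the state-conversion theorem [11, Theorem 4.1] in the following form. If $P$ is the Gram matrix of unit vectors $\phi_z$, then $O(1+\gamma(\mathbf 1-P))$ queries suffice to prepare $\phi_z$ within any constant trace distance, for every $z\in\mathcal Z$.

For $0<\rho\le1$, define the reservoir and its Gram matrix by

$$
|r_z\rangle=\bigotimes_{i=1}^n\big(\sqrt{1-\rho}\,|\varnothing\rangle+\sqrt\rho\,|z_i\rangle\big),\qquad \mathcal K_{zz'}=\prod_{i=1}^n(1-\rho\Delta_i),
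$$

where $|\varnothing\rangle$ is orthogonal to all records. Also put

$$
\delta_{ij}=\Delta_i+(1-\Delta_i)\Delta_j,\qquad \alpha=\sqrt{n(n'+1/\rho)}. \tag{A1}
$$

Thus $\delta_{ij}$ indicates that $(z_i,z_j)\ne(z_i',z_j')$.

**Lemma 4.** Suppose that all inputs have classes of size at most $n'$, and that $\sum_{ij}\|u_{z,ij}\|^2\le U^2$ for all $z$.

(a) $\gamma(\mathbf 1-\mathcal K)\le\rho n$.

(b) If $\sum_{ij}\|v_{z,ij}\|^2\le V^2$ for all $z$, then $A_{zz'}=\sum_{ij}\delta_{ij}\langle u_{z,ij},v_{z',ij}\rangle$ satisfies $\gamma(A)\le2UV$.

(c) Suppose that $u_{z,ij}=0$ unless $i\sim j$ in $z$, and that $\|v_z\|\le V$ for all $z$. Then $A_{zz'}=\sum_{ij}\delta_{ij}\langle u_{z,ij},v_{z'}\rangle$ satisfies $\gamma(\mathcal K\circ A)\le2\alpha UV$.

*Proof.* (a) Telescoping gives

$$
1-\mathcal K_{zz'}=\sum_i\rho\,\Delta_i\prod_{j<i}(1-\rho\Delta_j).
$$

Take both vectors at index $i$ to be $\sqrt\rho$ times the first $i-1$ factors of the reservoir.

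(b) Treat the two summands of $\delta_{ij}$ separately. For $\Delta_i$, place the direct sums over $j$ at index $i$. For $(1-\Delta_i)\Delta_j$, place $\bigoplus_i|z_i\rangle\otimes u_{z,ij}$ and $\bigoplus_i|z_i'\rangle\otimes v_{z',ij}$ at index $j$. Each summand costs at most $UV$.

(c) For both summands, place $r_{z'}\otimes v_{z'}$ at every index on the $z'$ side. The total norm on that side is at most $\sqrt n\,V$.

For the summand $\Delta_i$, place $r_z\otimes\sum_ju_{z,ij}$ at index $i$. Each sum has at most $n'$ nonzero terms, so the total norm is at most $\sqrt{n'}\,U$.

For the other summand, let $e_{z,i}$ be $r_z$ with its $i$th factor replaced by $|z_i\rangle/\sqrt\rho$. Then

$$
\langle e_{z,i},r_{z'}\rangle=(1-\Delta_i)\mathcal K_{zz'},\qquad
\langle e_{z,i},e_{z,i'}\rangle=\begin{cases}1/\rho,&i=i',\\1,&i\ne i'.\end{cases}
$$

Place $\sum_ie_{z,i}\otimes u_{z,ij}$ at index $j$. The first identity shows that this represents the summand. The second gives

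$$
\Big\|\sum_ie_{z,i}\otimes u_{z,ij}\Big\|^2=\Big\|\sum_iu_{z,ij}\Big\|^2+\Big(\frac1\rho-1\Big)\sum_i\|u_{z,ij}\|^2\le\Big(n'+\frac1\rho\Big)\sum_i\|u_{z,ij}\|^2.
$$

Summing over $j$ shows that this summand also costs at most $\alpha UV$. ∎

To prepare a state $\phi_z$ with Gram matrix $P$, we may prepare $r_z\otimes\phi_z$ and discard the reservoir. Since $\mathbf 1-\mathcal K\circ P=(\mathbf 1-\mathcal K)+\mathcal K\circ(\mathbf 1-P)$, the cost is

$$
O\big(1+\rho n+\gamma(\mathcal K\circ(\mathbf 1-P))\big). \tag{A2}
$$

## APPENDIX B: PROOF OF THEOREM 1

Defer all measurements, and let $P$ be the Gram matrix of the final states. The initial Gram matrix is $\mathbf 1$, and input-independent unitaries leave it unchanged. Hence $\mathbf 1-P$ is the sum of the decreases of the Gram matrix at the oracle calls. For a query to $O_z$, this decrease has $\gamma\le2$ [11, Lemma 4.7].

Consider a call to the pair oracle on the state $\psi_z$. It has the form $I-2\Pi_z$, where $\Pi_z$ is the projector onto $\chi_z$ tensored with a fixed control projector. Write

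$$
\xi_z=(I-\Pi_z)\psi_z,\qquad \Pi_z\psi_z=\chi_z\otimes\zeta_z.
$$

If $F_z$ is the value of $F$ on input $z$, then $\|\xi_z\|\le1$ and $\|\zeta_z\|^2\le1/(G+F_z)$. Expanding the inner products before and after the call shows that the decrease is $2(A+A^\dagger)$, where

$$
A_{zz'}=\langle\xi_z,\chi_{z'}\otimes\zeta_{z'}\rangle.
$$

The vector $\chi_z\otimes\zeta_{z'}$ lies in the range of $\Pi_z$, so it is orthogonal to $\xi_z$. Subtracting it gives

$$
A_{zz'}=\langle\xi_z,(\Phi_z-\Phi_{z'})\otimes\zeta_{z'}\rangle.
$$

Let $\xi_{z,ij}$ be the component of $\xi_z$ at $|i,j\rangle$. A pair with $\delta_{ij}=0$ contributes equally to $\Phi_z$ and $\Phi_{z'}$. Therefore

$$
A_{zz'}=\sum_{i\sim j\text{ in }z}\delta_{ij}\langle\xi_{z,ij},\zeta_{z'}\rangle-\sum_{i\sim j\text{ in }z'}\delta_{ij}\langle\xi_{z,ij},\zeta_{z'}\rangle.
$$

Lemma 4(c) applies to the first sum with $U=1$ and $V=G^{-1/2}$. Lemma 4(b) applies to the second with $U=V=1$, because $F_{z'}\|\zeta_{z'}\|^2\le1$. Thus $\gamma(\mathcal K\circ A)\le2\alpha/\sqrt G+2$. Summing over all calls,

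$$
\gamma(\mathcal K\circ(\mathbf 1-P))\le2T'+8T\Big(1+\sqrt{nn'/G}+\sqrt{n/(\rho G)}\Big).
$$

Choose $\rho n=(n^2/G)^{1/3}T^{2/3}$, so that $T\sqrt{n/(\rho G)}=\rho n$. If this would require $\rho>1$, reading the whole input already meets the stated bound. Otherwise Eq. (A2) proves the theorem. ∎

## APPENDIX C: PROOF OF LEMMA 1

Consider the wave functions

$$
\phi_z(x)=(2\pi\sigma^2)^{-m/4}\exp\big(-\|x-g(z)\|_2^2/(4\sigma^2)\big),\qquad x\in\mathbb R^m.
$$

There are finitely many, so they span a finite-dimensional space. Measuring $x$ gives the required distribution and uses no queries.

Write $g=g(z)$ and $g'=g(z')$, and let $\omega\sim\mathcal N(0,I_m/(4\sigma^2))$. The Gram matrix is

$$
P_{zz'}=e^{-\|g-g'\|_2^2/(8\sigma^2)}=\mathbb E\,e^{\mathrm i\omega\cdot(g'-g)}.
$$

With $\theta$ uniform on $[0,1]$ and independent of $\omega$, the fundamental theorem of calculus gives

$$
1-P_{zz'}=\mathbb E\Big[\mathrm i\,\omega\cdot(g-g')\,e^{\mathrm i\theta\omega\cdot(g'-g)}\Big]. \tag{C1}
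$$

Pairs with $\delta_{ij}=0$ cancel in $g-g'$, so

$$
g-g'=\sum_{i\sim j\text{ in }z}\delta_{ij}h(z_i,z_j)-\sum_{i\sim j\text{ in }z'}\delta_{ij}h(z_i',z_j'). \tag{C2}
$$

In the space of square-integrable functions of $(\omega,\theta)$, define

$$
u_{z,ij}=\big(\omega\cdot h(z_i,z_j)\big)e^{\mathrm i\theta\omega\cdot g(z)},\qquad v_z=\mathrm i\,e^{\mathrm i\theta\omega\cdot g(z)},
$$

with $u_{z,ij}=0$ unless $i\sim j$ in $z$. Then $\|v_z\|=1$ and $\sum_{ij}\|u_{z,ij}\|^2\le V^2/(4\sigma^2)$.

Let $A_{zz'}=\sum_{ij}\delta_{ij}\langle u_{z,ij},v_{z'}\rangle$. Substituting Eq. (C2) into Eq. (C1) gives $\mathbf 1-P=A+A^\dagger$. By Lemma 4(c),

$$
\gamma(\mathcal K\circ(\mathbf 1-P))\le\frac{2\alpha V}{\sigma}=2T\sqrt{1+\frac1{\rho n'}}.
$$

Choose $\rho n=(n/n')^{1/3}T^{2/3}$, or read the whole input if this exceeds $n$. Eq. (A2) gives the first claim.

For a known set $\mathcal R$, use the same vectors with the sums restricted to $\mathcal R$. Apply Lemma 4(b) with $v_{z,ij}=v_z$ on $\mathcal R$ and zero elsewhere. This gives $\gamma(\mathbf 1-P)\le2\sqrt{|\mathcal R|}\,V/\sigma$, and no reservoir is needed. ∎
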